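# Scaling Laws for the Age of Information with Decentralized Energy Harvesting Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Age of Information when $n$ energy harvesting sensors report on the same process. Each sensor has an independent unit-rate Poisson energy supply and a battery of $B$ units. Updates take no time and are delivered independently with probability $p$. The sensors share a clock, but receive no feedback and cannot communicate. Writing the minimum average age over all causal decentralized policies as $\frac{2-p}{2np}(1+\epsilon)$, we prove that for every $n$, $B$ and $p$ the excess $\epsilon$ is within absolute constant factors of
$$\min\Big\{p,\ \frac1{B^2},\ \frac pB+\frac1{nB^2}\Big\}.$$
The law has four regimes, and we find the exact leading constant in the interior of three of them. With unit batteries, no policy improves on zero-wait by more than a factor $1+2/n$. With two-unit batteries, waiting retains a constant-factor gain as $n\to\infty$.

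## I. Introduction

The *Age of Information* at a monitor is the time since its freshest update was generated [1]. For a transmitter that runs on harvested energy, it is often best to hold energy back in order to space the updates more evenly [2], [3].

Bacinoglu and Uysal-Biyikoglu [4] posed this problem for a sensor with Poisson energy arrivals, a finite battery, and an erasure channel without feedback. For a unit battery and no erasures, they showed that waiting lowers the age by about 10%. Threshold policies were later proved optimal for every battery size on the lossless channel [6], [7]. On that channel, Wu, Yang and Wu [5] came within $O((\log B/B)^2)$ of the infinite-battery age. With erasures and no feedback, Feng and Yang [8] found the infinite-battery optimum $(2-p)/(2p)$, and the unit battery was studied in [9].

Several sensors observing a common process were considered in [10], [11], where a central node decides who transmits. Decentralized transmission policies for harvesting devices were studied in [12], for an objective other than age.

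Here we take $n$ copies of the sensor of [4] and let them report on one process. Without feedback, a sensor knows neither the age nor what the others have sent. The updates should still be evenly spaced, but they must now be assembled from $n$ independent streams. The renewal and optimal stopping arguments used for one sensor do not apply to this team problem. To our knowledge, its dependence on $n$, $B$ and $p$ has not been determined before.

Our main result (Theorem 5) gives the optimal relative excess $\epsilon$ over equally spaced updating, up to absolute constants, for identical sensors with independent Poisson supplies and a shared clock.

| Range of $p$ | Order of $\epsilon$ | Attained by | Exact asymptotics |
|---|---|---|---|
| $p\le 1/(nB^2)$ | $p$ | zero-wait | $p/2$ |
| $1/(nB^2)\le p\le 1/(nB)$ | $1/(nB^2)$ | round robin | $\pi^2/(nB^2)$ |
| $1/(nB)\le p\le 1/B$ | $p/B$ | round robin | $p/(2B)$ |
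| $p\ge 1/B$ | $1/B^2$ | long shifts | not determined |

The last column applies when the ratios of $p$ to the stated endpoints tend to $0$ or $\infty$, with $B\to\infty$ in the third row. For $n=1$ the law reads $\min\{p,B^{-2}\}$.

The law shows that non-communicating sensors cannot pool their storage. Beyond $n\approx1/(pB)$, more sensors do not change the order of the excess, whereas a central scheduler drives it to zero (Corollary 1). We also find that the gain from waiting discovered in [4] vanishes in large networks if $B=1$ and survives if $B\ge2$ (Theorem 1 and Proposition 1).

Inverse-square losses, with or without logarithmic factors, are familiar in buffer control [13], [14]. The tangent drift and the constant $\pi^2$ used below come from the Brownian pursuit problem of Lifshits and Setterqvist [15]. The term $p/B$ has a different origin: a sensor can correct its consumption only by whole updates, and independent sensors cannot cancel one another's corrections.

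## II. System Description

Sensor $i\in\{1,\dots,n\}$ harvests energy units according to a Poisson process $H_i$. These processes are independent and have rate $1$. A common rate $\mu_H$ would divide all ages by $\mu_H$.

The battery level $E_i(t)\in\{0,\dots,B\}$ starts at $0$. A unit that finds the battery full is lost, even if the sensor transmits at that instant. A unit that is stored may be spent at once.

An update costs one unit, carries a fresh sample and takes no time. It is delivered with probability $p\in(0,1]$, independently of everything else. Updates do not collide, and several may be sent at one instant. The age is $\Delta(t)=t-U(t)$, where $U(t)$ is the time of the last delivery in $(0,t]$ from any sensor, or $0$ if there is none.

Let $N_i(I)$ be the number of updates sent by sensor $i$ in the interval $I$. A *policy* determines each $N_i$ causally from the clock, $H_i$ and a private random seed. The rules may be designed jointly, differ between sensors and vary with time. The processes $N_1,\dots,N_n$ are therefore independent.

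We write $q=1-p$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless a dependence is indicated.

## III. Minimizing Average Age

The average age of a policy is
$$\bar\Delta=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\Delta(t)\,dt .$$
Updates spaced exactly $1/n$ apart would give $\Delta_\infty=(2-p)/(2np)$.

**Definition 1.** Let $\Delta^*(n,B,p)$ be the infimum of $\bar\Delta$ over all policies, and put
$$\epsilon(n,B,p)=\frac{\Delta^*}{\Delta_\infty}-1,\qquad \Phi=\min\Big\{p,\ \frac1{B^2},\ \frac pB+\frac1{nB^2}\Big\}.$$

The *zero-wait* policy spends every unit on arrival. Its deliveries form a Poisson process of rate $np$, so
$$\Delta^*\le\frac1{np},\qquad \epsilon\le\frac p{2-p}.\tag{1}$$

**Remark 1.** For upper bounds we may choose the initial battery levels freely.

*Proof.* Let each sensor simulate the intended policy from time $0$, and transmit only after its battery has first filled. From then on its real battery is at least as full as the simulated one. Let $\tau$ be the last of the $n$ filling times, and let $\Delta$ be the simulated age. The real age exceeds $\Delta(t)$ by at most $\tau\mathbf 1\{\Delta(t)\ge t-\tau\}$. For $t>2M$, the mean of this is at most $\mathbb E[\tau;\tau>M]+2M\,\mathbb E\Delta(t)/t$. The second term has time average zero if $\bar\Delta<\infty$, and the first vanishes as $M\to\infty$. ∎

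**Lemma 1.** Every policy satisfies, with $0^0=1$,
$$\mathbb E\Delta(t)=\int_0^t\prod_{i=1}^n\mathbb E\,q^{N_i(t-s,t]}\,ds.\tag{2}$$
Moreover, $\epsilon(n,B,p)$ is nondecreasing in $p$.

*Proof.* For $s\le t$, we have $\Delta(t)\ge s$ exactly when all updates in $(t-s,t]$ are erased. Independence gives (2).

The update times cut $[0,T]$ into gaps $X_0,X_1,\dots$, some possibly zero. Given these gaps, the mean of $\int_0^T\Delta\,dt$ is
$$\frac12\sum_{j,k}q^{|j-k|}X_jX_k=\frac{2-p}{2p}\int_{-\pi}^{\pi}\frac{p^2}{p^2+4q\sin^2(\omega/2)}\Big|\sum_kX_ke^{\mathrm ik\omega}\Big|^2\frac{d\omega}{2\pi}.$$
The fraction in the integrand is nondecreasing in $p$. For a fixed policy the gaps do not depend on $p$, so $\bar\Delta/\Delta_\infty$ is nondecreasing in $p$. The same then holds for its infimum. ∎

### A. Small Batteries

**Theorem 1.** For all $n$ and $p$,
$$\frac1{(n+2)p}\le\Delta^*(n,1,p)\le\frac1{np}.$$

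*Proof.* The upper bound is (1). Following [4, Lemma 2], mark each energy unit *good* with probability $p$, unseen by the sensor, and deliver an update exactly when its unit is good. Good units reach each sensor as a Poisson process of rate $p$.

Fix a sensor and $s>0$, and put $\sigma=ps$. Let $a=a(t)\ge e^{-pt}$ be the probability that the battery holds no good unit at time $t$. Let $u=u(t)$ be the probability that the sensor delivers an update in $(t,t+s]$. Consider two disjoint events:

- No good unit is held at $t$, and none arrives in $(t,t+s]$. This has probability $ae^{-\sigma}$ and excludes a delivery.
- A delivery occurs in $(t,t+s]$, and no good unit arrives between the first such delivery and $t+s$. By the strong Markov property, this has probability at least $ue^{-\sigma}$.

Since $B=1$, a delivery empties the battery, so both events leave no good unit at time $t+s$. Hence
$$1-u\ge ae^{-\sigma},\qquad a(t+s)\ge(a+u)e^{-\sigma}.$$
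The first inequality and convexity give
$$(a+u)(1-u)=a+u(1-u-a)\ge a(1-u+ue^{-\sigma})\ge ae^{-u\sigma}.$$
Combining this with the second,
$$\log(1-u(t))\ge\log\frac{a(t)}{a(t+s)}-\sigma-\sigma u(t).$$

The first term on the right has integral over $[0,T]$ at least $\int_0^s\log a\ge-ps^2/2$. Also $\int_0^Tu\,dt\le\sigma(T+s)$, since each delivery uses a good unit. Sum over the sensors and apply Jensen's inequality to the time average. The lower limit of the time average of $\Pr(\Delta(t)\ge s)$ is then at least $e^{-n(\sigma+\sigma^2)}$. Fatou's lemma gives
$$p\bar\Delta\ge J:=\int_0^\infty e^{-n(\sigma+\sigma^2)}d\sigma .$$
The probability density $e^{-n(\sigma+\sigma^2)}/J$ has mean at most $1/n$, because $e^{-n\sigma^2}$ is decreasing. Thus
$$1=\int_0^\infty n(1+2\sigma)e^{-n(\sigma+\sigma^2)}d\sigma\le(n+2)J.\qquad∎$$

A second unit of storage changes the picture.

**Proposition 1.** For fixed $p$ and $B\ge2$, $\limsup_{n\to\infty}np\,\Delta^*(n,B,p)<1$. For $p=1$ this upper limit is below $0.79$.

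*Proof.* Give sensor $i$ the slots $i/n+\mathbb Z$. It keeps the first unit that arrives after a slot, spends that unit at its next slot, and spends all other units on arrival. Put $\theta_0=p/e$ and $\theta_1=p-\theta_0$.

Take a window of length $s=x/n$, with $x$ fixed. A sensor with a slot in the window delivers nothing there with probability $1-\theta_1+O(s)$. For any other sensor this probability is $1-ps(1-e^{-v})+O(s^2)$, where $v$ is the time from its last slot to the start of the window. The number of slots in the window is $\lfloor x\rfloor$ or $\lfloor x\rfloor+1$, with time average $x$. Since $\int_0^1(1-e^{-v})dv=1/e$, the time average of the product in (2) tends to
$$f(1)^{\lfloor x\rfloor}f(x-\lfloor x\rfloor),\qquad f(x)=e^{-\theta_0x}(1-\theta_1x).$$

We may integrate this limit over $x$. For large $n$, at least $n/5$ sensors have $v\in[1/4,1/2]$, so the product is at most $e^{-cpns}$ when $s\le1/4$. When $s>1/4$, apply this bound to a subwindow of length $1/4$ and all sensors but one. The remaining sensor holds back at most one unit, so the product is at most $e^{-cpn}(1+ps)e^{-ps}$. Therefore
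$$n\bar\Delta\to\frac{\int_0^1f}{1-f(1)}.$$
This is less than $1/p$ because $-f'>pf$ on $(0,1]$. For $p=1$ it equals $0.789\ldots$ ∎

### B. A Lower Bound for General Battery Size

For $p<1$ put
$$\lambda=-\log q,\qquad\gamma=n\lambda .$$
Then
$$1\le\gamma\Delta_\infty=\frac\lambda2\coth\frac\lambda2\le1+\frac{\lambda^2}{12}.\tag{3}$$
We first show that when $\lambda B$ is small, each factor in (2) is governed by a mean and a variance.

**Lemma 2.** Let $4\lambda B\le\delta\le1$. Let $Y$ be Poisson with mean $s$, and let $\xi$ have mean zero with $|\xi-(Y-s)|\le2B$. Then $\psi=\log\mathbb Ee^{-\lambda\xi}$ satisfies
$$\psi\ge\tfrac12e^{-2\delta}\lambda^2\,\mathbb E\xi^2-C_\delta\lambda^6(s+s^3),$$
$$\psi\le\tfrac12e^{\delta}\lambda^2\,\mathbb E\xi^2+C_\delta\min\{\lambda^6(s+s^3),\ \lambda^2s\}.$$

*Proof.* Write $\psi=\log(1+\mathbb Ek(\lambda\xi))$, where $k(x)=e^{-x}-1+x\ge0$. On the event $G=\{2\lambda|Y-s|\le\delta\}$ we have $|\lambda\xi|\le\delta$, so $k(\lambda\xi)$ is within a factor $e^{\delta}$ of $\lambda^2\xi^2/2$. Off $G$ we have $|\xi|\le2|Y-s|$, and hence $\xi^2\le C_\delta\lambda^4(Y-s)^6$.

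For the lower bound, discard the complement of $G$. Then use $\log(1+z)\ge e^{-\delta}z$ for $0\le z\le\delta$, and $\mathbb E(Y-s)^6\le C(s+s^3)$.

For the upper bound, note that off $G$,
$$k(\lambda\xi)\le C_\delta\lambda^6(Y-s)^6\big(1+e^{-\lambda(Y-s)}\big).$$
Suppose $s\le\lambda^{-2}$. The weight $e^{-\lambda(Y-s)}$ has mean at most $e^{1/2}$ and tilts $Y$ to a Poisson variable of mean $se^{-\lambda}$. So the right side has mean at most
$$C_\delta\lambda^6\big(s+s^3+(\lambda s)^6\big)\le C_\delta\lambda^6(s+s^3)\le C_\delta\lambda^2s .$$
If instead $s>\lambda^{-2}$, then directly $\psi\le2\lambda B+\lambda^2s/2\le\lambda^2s\le\lambda^6s^3$. ∎

The error terms will be integrated using
$$n\int_0^\infty\gamma e^{-\gamma s}\lambda^6(s+s^3)\,ds\le7\lambda^3.\tag{4}$$

Now fix any policy, and count every lost energy unit as an update. This can only decrease (2), and it gives $N_i(0,t]=H_i(t)-E_i(t)$. Define
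$$y_i(t)=\int_{(0,t]}e^{-\gamma(t-u)}N_i(du),\qquad F_i=2\gamma\,\langle\operatorname{Var}y_i\rangle .$$
Integration by parts shows that $y_i$ differs by at most $B$ from the same integral against $H_i$, so its moments are bounded in $t$. Here $\langle\cdot\rangle$ denotes the limit of averages over $[0,T]$, along one sequence $T\to\infty$ chosen so that the finitely many bounded averages used below converge. The number $F_i$ measures the irregularity of sensor $i$, and equals $1$ under zero-wait.

**Proposition 2.** If $4\lambda B\le\delta\le1$, then every policy satisfies
$$\frac{\bar\Delta}{\Delta_\infty}-1\ge\frac\lambda2e^{-3\delta}\min_iF_i-C_\delta\lambda^2.$$

*Proof.* Let $m_i(t)=\mathbb EE_i(t)$. Lemma 2 applies to the centered count $\xi=N_i(t-s,t]-\mathbb EN_i(t-s,t]$. Call the resulting quantity $\psi_i(t,s)$. By (2) and $e^x\ge1+x$,
$$\gamma\,\mathbb E\Delta(t)\ge\int_0^t\gamma e^{-\gamma s}\Big[1+\lambda\sum_i\big(m_i(t)-m_i(t-s)\big)+\sum_i\psi_i(t,s)\Big]ds.$$
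The terms in $m_i$ have time average zero, since $|\int_s^T(m_i(t)-m_i(t-s))dt|\le Bs$.

Drop the index $i$. Let $X(t)$ be the centered version of $N(0,t]$, with $X(t)=0$ for $t\le0$, and put
$$z(t)=\int_0^\infty\gamma e^{-\gamma s}X(t-s)\,ds,\qquad v(t)=\int_0^\infty\gamma e^{-\gamma s}\big(X(t-s)-z(t)\big)^2ds.$$
Then $X-z=y-\mathbb Ey$ and $\dot v=\gamma((X-z)^2-v)$. Hence $\mathbb Ev$ is bounded and $\langle\mathbb Ev\rangle=\langle\operatorname{Var}y\rangle$. It follows that
$$\Big\langle\int_0^\infty\gamma e^{-\gamma s}\operatorname{Var}N(t-s,t]\,ds\Big\rangle=\langle\operatorname{Var}y+\mathbb Ev\rangle=\frac F\gamma .$$
The part $s>t$ of this integral vanishes as $t\to\infty$. Lemma 2 and (4) now give
$$\gamma\bar\Delta\ge1+\frac\lambda2e^{-2\delta}\min_iF_i-C_\delta\lambda^3.$$
Divide by $\gamma\Delta_\infty$ and use (3). ∎

It remains to bound the irregularity of a single sensor. Part (b) below is where the integrality of updates enters.

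**Lemma 3.** For every $\gamma>0$, each $F=F_i$ satisfies:

(a) $F+B\sqrt{\gamma F/2}\ge1$.

(b) For every $\eta>0$, $\ F\ge\big[(1+2\eta)B+1+(\gamma\eta^2B^2)^{-1}\big]^{-1}$.

(c) For every $\kappa\in(0,\pi)$, $\ \tfrac12\gamma B^2F\big(1+C_\kappa(\gamma B^2)^{-2}\big)\ge\kappa^2-C_\kappa/B$.

*Proof.* The process $W=E+y$ has bounded moments and satisfies $dW=dH-\gamma y\,dt$. Writing a tilde for centering and $M(t)=H(t)-t$, we have
$$d\tilde W=dM-\gamma\tilde y\,dt.\tag{5}$$

(a) By (5), the derivative of $\mathbb E\tilde W^2$ is $1-2\gamma\,\mathbb E[\tilde W\tilde y]$. Thus $1=F+2\gamma\langle\mathbb E[\tilde E\tilde y]\rangle$. Apply Cauchy–Schwarz and $\operatorname{Var}E\le B^2/4$.

(b) Let primes denote an independent copy of the sensor. Put $d=y-y'$ and $\zeta(t)=\gamma\int_0^td(u)\,du$. Then $\zeta+d=N(0,t]-N'(0,t]$ is an integer. With $\{\zeta\}$ the fractional part, $d>0$ therefore implies $d\ge1-\{\zeta\}$, and $d<0$ implies $|d|\ge\{\zeta\}$. In all cases,
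$$d^2\ge\tfrac12|d|+\big(\tfrac12-\{\zeta\}\big)d .$$
The last term is almost everywhere the time derivative of the bounded function $\{\zeta\}(1-\{\zeta\})/(2\gamma)$. Hence
$$F=\gamma\langle\mathbb Ed^2\rangle\ge\frac\gamma2\langle\mathbb E|d|\rangle.$$

The difference $D=W-W'$ has drift $-\gamma d$ and jumps by $\pm1$, each at rate $1$. So the derivative of the bounded function $\mathbb E|D|$ is at least $2\,\mathbb E(1-|D|)^+-\gamma\,\mathbb E|d|$. This gives $F\ge\langle\mathbb E(1-|D|)^+\rangle$.

For any interval $J$, independence and Cauchy–Schwarz give
$$\mathbb E(1-|D|)^+=\int\Pr(x\le W\le x+1)^2dx\ge\frac{\Pr(W\in J)^2}{|J|+1}.$$
Take $J=\mathbb Ey+[-\eta B,(1+\eta)B]$. By Chebyshev's inequality, $\Pr(W\in J)^2\ge1-2\operatorname{Var}y/(\eta B)^2$. Averaging over time,
$$F\big((1+2\eta)B+1\big)\ge1-\frac F{\gamma\eta^2B^2},$$
which is (b).

(c) The range of $\tilde E(t)$ moves with $m(t)=\mathbb EE(t)$, so we first average over starting times. Take a two-sided Poisson process. For each $\tau\in[0,T]$, run the sensor's rule on it from time $-\tau$. Let $\bar W(t)$ and $\bar y(t)$ be the averages over $\tau$ of the resulting centered processes at time $t\ge0$. They are adapted and satisfy (5).

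Let $T\to\infty$ along the chosen sequence. Uniformly for $0\le t\le\sqrt T$, Jensen's inequality gives $\mathbb E\bar y(t)^2\le F/(2\gamma)+o(1)$. In the same range, $\bar m(t)=T^{-1}\int_t^{T+t}m$ equals $\bar m(0)+o(1)$. Consequently
$$x(t):=\frac{\bar W(t)+\bar m(0)}B-\frac12\quad\text{satisfies}\quad|x|\le\frac12+\frac{|\bar y|}B+o(1).$$

Choose $\eta>0$ with $\kappa(\frac12+2\eta)<\frac\pi2$. Choose a smooth $f$ with bounded first three derivatives and with $f'(x)=2\kappa\tan\kappa x$ for $|x|\le\frac12+2\eta$. The drift of $f(x(t))$ is
$$f\Big(x+\frac1B\Big)-f(x)-\frac{(1+\gamma\bar y)f'(x)}B\ \ge\ \frac1{B^2}\Big(\frac{f''}2-\frac{f'^2}4\Big)-\gamma^2\bar y^2-\frac{C_\kappa}{B^3}.$$
The expression $f''/2-f'^2/4$ is bounded. For large $T$ it equals $\kappa^2$ unless $|\bar y|>\eta B$, an event of probability at most $\mathbb E\bar y^2/(\eta B)^2$. Since $\mathbb E|x|$ is bounded, the mean drift averaged over $[0,\sqrt T]$ tends to zero. Thus
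$$0\ge\frac{\kappa^2}{B^2}-\frac{C_\kappa F}{\gamma B^4}-\frac{\gamma F}2-\frac{C_\kappa}{B^3},$$
which is (c). ∎

**Theorem 2.** For all $n$, $B$ and $p$, $\ \epsilon\ge c\,\Phi$.

*Proof.* For $p<1$ let $\varphi=\min\{1,\ 1/B+1/(\gamma B^2)\}$, so that $\varphi\ge1/B$ and $\lambda\varphi\ge\Phi$. Lemma 3(a) gives $F\ge\frac12\min\{1,1/(\gamma B^2)\}$, which is at least $\varphi/4$ if $\gamma B\le1$. If $\gamma B>1$, Lemma 3(b) with $\eta=1$ gives $F\ge1/(5B)\ge\varphi/10$.

Apply Proposition 2 with $\delta=1$. For a small absolute constant $c_0$, the condition $pB\le c_0$ implies
$$\epsilon\ge c\lambda\varphi-C\lambda^2\ge\tfrac12c\lambda\varphi .$$
This proves the theorem in that range, and shows that $\epsilon\ge c/B^2$ at $p=c_0/B$. Lemma 1 extends the latter bound to all larger $p$. ∎

### C. Policies That Attain the Bound

Both policies below pass the harvested energy through a virtual reservoir $Z(t)\in[0,b]$. An arrival raises $Z$ by one if $Z\le b-1$, and is *rejected* otherwise. The reservoir drains at rate $r(Z)$, where $r(0)=0$ and $r\in[\frac12,\frac32]$ elsewhere. It empties whenever no energy arrives for a time $2b$, so it is regenerative and has a stationary law.

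Call a smooth function $g$ on $[0,1]$ a *profile* if it is positive on $(0,1)$, has simple zeros at $0$ and $1$, and satisfies $\int g^2=1$. Put
$$G_1=\int_0^1g|g'|,\qquad G_2=\int_0^1g'^2.$$
The profile $\sqrt2\sin\pi x$ has $G_2=\pi^2$. A unimodal profile has $G_1=\max g^2$, which can be arbitrarily close to $1$.

**Lemma 4.** For every profile there are drain rates such that, in the stationary state and as $b\to\infty$,
$$\beta:=\Pr(Z>b-1)=O(b^{-5/2}),\qquad b\,\mathbb E|r-1|\to G_1,\qquad b^2\,\mathbb E(r-1)^2\to G_2 .$$
Also $\mathbb Er=1-\beta$.

*Proof.* The last claim is flow balance. Constants in this proof may depend on $g$. Let
$$\Gamma(x)=-\frac{g'(x)}{g(x)}=-\frac1x+\frac1{1-x}+O(1).$$
For a large constant $a$, put $w=b+2a$, $x=(z+a)/w$ and $d=\min\{z+a,\ b+a-z\}$. For $z>0$ set $r(z)=1+\Gamma(x)/w$. Then $|r-1|\le C/d\le\frac12$.

Let $\mathcal L$ be the generator of $Z$, and let $h(z)=(z+a)^{-1/2}+(b+a-z)^{-1/2}$. For $0<z\le b-1$,
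$$h(z+1)-h(z)-h'(z)=\tfrac38d^{-5/2}+O(d^{-7/2}+w^{-5/2}),$$
$$(r(z)-1)\,h'(z)=\tfrac12d^{-5/2}+O(d^{-3/2}/w),$$
with constants independent of $a\ge2$. Hence $\mathcal Lh\le d^{-5/2}(-\frac18+C/a+Cd/w)$. Fixing $a$ large gives
$$\mathcal Lh\le-c\,d^{-5/2}+Cw^{-5/2}.$$
For large $b$ this also holds at $z=0$, where $\mathcal Lh=h(1)-h(0)$, and for $z>b-1$, where $\mathcal Lh=-rh'$. In both cases $\mathcal Lh$ is below a negative constant.

Since $\mathbb E\mathcal Lh=0$, we obtain $\mathbb E(w/d)^{5/2}=O(1)$. Therefore $\beta$ and $\Pr(Z=0)$ are $O(b^{-5/2})$, and $\Gamma(x)^2$ is uniformly integrable. Moreover, every weak limit $\nu$ of the law of $x$ is concentrated on $(0,1)$.

If $f'$ is smooth with compact support in $(0,1)$, then $w^2\mathcal L[f(x)]\to\frac12f''-\Gamma f'$ uniformly. Thus $\int(\frac12f''-\Gamma f')\,d\nu=0$, which says that $\nu'=-2\Gamma\nu$ as distributions. It follows that $\nu=g^2dx$. The two limits in the lemma are then $\int|\Gamma|g^2=G_1$ and $\int\Gamma^2g^2=G_2$. ∎

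Each sensor runs a stationary reservoir, simulating the history before time $0$ from its seed. It spends rejected units at once. With $V$ an independent uniform variable on $(0,1)$, it computes
$$R(t)=\int_0^tr(Z(u))\,du,\qquad Q(t)=\lfloor R(t)+V\rfloor .$$
Each increment of $Q$ pays for one *scheduled* update.

Let $K$ be the increment of $Q$ over an interval of integer length $j$. Given the increment $x$ of $R$, the count $K$ is $\lfloor x\rfloor$ or $\lfloor x\rfloor+1$. Its conditional mean is $x$ and its conditional variance is at most $|x-j|$. Hence
$$\mathbb EK=(1-\beta)j,\qquad\mathbb E(K-j)^2\le j\,\mathbb E|r-1|+j^2\,\mathbb E(r-1)^2.\tag{6}$$

Suppose the running count $A(t)$ of scheduled updates satisfies $Q(t-\ell)\le A(t)\le Q(t)$ for some delay $\ell$. Then $S=Z+R+V-A$ rises by one at each admitted arrival, falls by one at each scheduled update, and is otherwise constant. Also
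$$0\le S<b+1+\tfrac32\ell.\tag{7}$$
If this forces $S<B$, then $\lfloor S\rfloor$ is a valid battery level that leaves room for a rejected unit to pass through. By Remark 1 we may then use the policy.

**Definition 2.** In the *round robin policy*, $b=B-3$ and sensor $i$ has the slots $i/n+\mathbb Z$. At each of its slots $t$, it sends $Q(t)-Q(t-1)$ updates.

This is feasible by (7) with $\ell=1$.

**Theorem 3.** Fix a profile $g$ and $\delta\in(0,1]$. If $B\ge B_0(g,\delta)$ and $4\lambda B\le\delta$, then for every $n$ the round robin policy gives
$$\epsilon\le e^{2\delta}\Big(\frac{G_1\lambda}{2B}+\frac{G_2}{nB^2}\Big)+C_{g,\delta}\lambda^2 .$$

*Proof.* Constants may depend on $g$ and $\delta$, and $o(\cdot)$ refers to $B\to\infty$, uniformly in the remaining variables. Let $I=(t-s,t]$ contain $j_i$ slots of sensor $i$. Then $\mathbb EN_i(I)=(1-\beta)j_i+\beta s$. The slots of all sensors together form a grid of spacing $1/n$. So
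$$\theta:=\sum_i\mathbb EN_i(I)-ns$$
satisfies $|\theta|\le1$ and has average zero over a period in $t$.

The number of rejections in $I$ has second moment at most $2\beta(s+s^2)$, as one sees by separating its compensator from its martingale part. Use (6), Lemma 4 and the inequality $(u+v)^2\le(1+b^{-1/4})u^2+(1+b^{1/4})v^2$ to get
$$\operatorname{Var}N_i(I)\le(1+o(1))\Big(\frac{G_1j_i}B+\frac{G_2j_i^2}{B^2}\Big)+o(B^{-2})(s+s^2).\tag{8}$$
Over a period, $j_i$ has average $s$ and $j_i^2$ has average at most $s+s^2$. The average variance is therefore at most
$$(1+o(1))\Big(\frac{G_1s}B+\frac{G_2s^2}{B^2}\Big).\tag{9}$$

No energy is lost, so $N_i(I)$ differs from the number of arrivals in $I$ by at most $B$. This gives $\operatorname{Var}N_i(I)\le4s$ for $s>B^2$. Together with (8), it gives $\operatorname{Var}N_i(I)\le C(j_i+s)$ for all $s$. It also lets us apply Lemma 2, by which $\Psi=\sum_i\psi_i$ satisfies $0\le\Psi\le C\lambda^2(ns+1)$.

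The product in (2) equals $e^{-\gamma s+x}$, where $x=\Psi-\lambda\theta$ and $|x|\le C\lambda(1+\gamma s)$. Extend the integral in (2) to $s\in(0,\infty)$, and use $e^x\le1+x+x^2e^{|x|}$. For large $B$ we have $C\lambda\le\frac12$, so the last term contributes at most $C\lambda^2$ to $\gamma\bar\Delta$. The term $\lambda\theta$ averages to zero. Lemma 2, (4) and (9) now give
$$\gamma\bar\Delta\le1+(e^\delta+o(1))\frac{n\lambda^2}2\Big(\frac{G_1}{\gamma B}+\frac{2G_2}{\gamma^2B^2}\Big)+C\lambda^2.$$
Finally, $\epsilon\le\gamma\bar\Delta-1$ by (3). ∎

In round robin, a correction skips or doubles an update. When $pB$ is large, we instead give each sensor a long turn, so that it can spread a correction over many gaps.

**Definition 3.** In the *shift policy*, $b=L=\lfloor(B-1)/4\rfloor$ and the profile is $\sqrt2\sin\pi x$. Each round $[kL,(k+1)L)$ is split into $n$ shifts of length $L/n$, one for each sensor. In its shift a sensor sends $K=Q(kL)-Q((k-1)L)$ updates. If $K\ge1$, the first is sent at the start of the shift and the spacing is $L/(nK)$.

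This is feasible by (7) with $\ell=2L$.

**Theorem 4.** There is an absolute $B_0$ such that for all $B\ge B_0$, $n$ and $p$, the shift policy gives $\epsilon\le C/B^2$.

*Proof.* By the proof of Lemma 1 it suffices to take $p=1$. We ignore the updates made with rejected units, which only lower the age.

Call a shift *bad* if its sensor received fewer than $L/4$ units in the first half of the preceding round, and *good* otherwise. Shifts are bad independently, each with probability $\rho\le e^{-L/16}$ by the Chernoff bound.

Before a good shift, the reservoir released at least $L/4$ during the preceding round. If it was nonempty throughout the second half, this follows from $r\ge\frac12$. Otherwise it emptied in the second half. By then it had either admitted and released all arrivals of the first half, or drained from a level above $b-1\ge L/4$. Thus $K\ge L/4-1\ge L/8$ in a good shift. In every shift, $K\le\frac32L+1\le2L$.

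The age averaged over a good shift is $L/(2nK)$, and
$$\frac LK=2-\frac KL+\frac{(K-L)^2}{LK}.$$
By (6) and Lemma 4, $\mathbb E(2-K/L)=1+\beta$ and $\mathbb E(K-L)^2\le C$. Since $2-K/L\ge0$, we obtain $\mathbb E[L/K;\text{good}]\le1+C/L^2$.

During the $k$th consecutive bad shift, the age is at most $(k+1)L/n$. Therefore
$$2n\bar\Delta\le1+\frac C{L^2}+2L\sum_{k\ge1}(k+1)\rho^k\le1+\frac C{B^2}.\qquad∎$$

### D. The Minimum Average Age

**Theorem 5.** There are absolute constants $c,C>0$ such that for all integers $n,B\ge1$ and all $p\in(0,1]$,
$$\frac{2-p}{2np}\,(1+c\,\Phi)\ \le\ \Delta^*(n,B,p)\ \le\ \frac{2-p}{2np}\,(1+C\,\Phi).$$
Moreover, along any sequence of parameters:

(i) if $npB^2\to0$, then $\epsilon\sim p/2$;

(ii) if $npB^2\to\infty$ and $npB\to0$, then $\epsilon\sim\pi^2/(nB^2)$;

(iii) if $npB\to\infty$, $pB\to0$ and $B\to\infty$, then $\epsilon\sim p/(2B)$.

*Proof.* The lower bound is Theorem 2. For the upper bound, let $B_0$ be large enough for Theorem 4, and for Theorem 3 with the sine profile and $\delta=1$. If $B<B_0$, then (1) gives $\epsilon\le p\le B_0^2\Phi$.

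Let $B\ge B_0$. Then $\epsilon\le p$ by (1), and $\epsilon\le C/B^2$ by Theorem 4. It remains to show $\epsilon\le C(p/B+1/(nB^2))$. If $pB\le\frac18$, then $\lambda\le2p$, and this follows from Theorem 3. Otherwise it follows from $B^{-2}\le8p/B$.

In each of (i)–(iii) we have $pB\to0$. Hence $\lambda\sim p$ and $\lambda^2=o(p/B)$, which is negligible beside the claimed value. In Proposition 2 and Theorem 3 we may therefore fix $\delta$, pass to the limit, and then let $\delta\to0$. The bounds on $F$ below are uniform over policies.

In case (i), Lemma 3(a) gives $F\ge1-o(1)$, and (1) gives the matching upper bound.

In case (ii), $B\to\infty$ and $p/B=o(1/(nB^2))$. Lemma 3(c) with $\kappa\uparrow\pi$ gives $F\ge(2\pi^2-o(1))/(\gamma B^2)$. Theorem 3 with the sine profile gives the matching upper bound.

In case (iii), $\gamma B^2\to\infty$ and $1/(nB^2)=o(p/B)$. Lemma 3(b) with $\eta\downarrow0$ gives $F\ge(1-o(1))/B$. Theorem 3 with $G_1\downarrow1$ gives the matching upper bound. ∎

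The excess that remains in large networks is caused by the lack of communication, as the following comparison shows.

**Corollary 1.** For every $n$, $\ \epsilon(n,B,p)\ge c\min\{p/B,\ B^{-2}\}$. A central scheduler that observes all the sensors attains relative excess at most $Cn^{-2/3}$ for every $B\ge1$, without channel feedback and without moving energy between sensors.

*Proof.* The first claim follows from Theorem 2. For the second, the case $n=1$ follows from (1). Let $n\ge2$ and $K=\lfloor n^{1/3}\rfloor$. The scheduler keeps a list of at most $K$ charged sensors, and always watches exactly $n-K$ unlisted ones. A watched sensor that receives energy joins the list if there is room. A listed sensor leaves the list when it is told to transmit.

The list behaves as a single battery of size $K$, fed by a Poisson process of rate $n-K$. By Theorem 5 for one sensor, the scheduler can attain an age of at most
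$$\Delta_\infty\,\frac n{n-K}\Big(1+\frac C{K^2}\Big)\le\Delta_\infty\big(1+Cn^{-2/3}\big).\qquad∎$$

Theorem 5 gives only the order of $\epsilon$ when $pB$ is bounded away from zero, and on the boundaries between regimes. The exact constants there remain open, as does the exact large-$n$ behavior of $n\Delta^*$ for fixed $B\ge2$.
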